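# THE RETENTION THRESHOLD OF NODE-PRIVATE CONTRIBUTION BOUNDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask what fraction of the best feasible selection a contribution-bounding rule can retain while remaining stable under user deletion. Each example has at most $r$ users, and each user may keep at most $k$ examples. When $r=\lfloor e^{\gamma k}\rfloor$, with $\gamma$ fixed and $k$ a large constant, there is a sharp threshold: the root $\alpha^\star\in(0,1)$ of $\alpha-1-\ln\alpha=\gamma$. Below it, expected recourse and the privacy factor can be $O(\sqrt N)$ on $N$ examples. Above it, both are $N^{1-o(1)}$ for infinitely many $N$, even for randomized selectors with unlimited running time. Here the privacy factor must be valid for all budgets $\varepsilon\le1$ at once. For every cap, we also place the transition between $\Omega(r^{-1/k})$ and $O((\ln^3r/r)^{1/k})$. Above the latter value, recourse is linear and privacy fails even at a fixed budget $\varepsilon\le ck$, where $c>0$ depends on the retention parameters. The lower bounds use no complexity assumption. They require an enforced cap and, for the privacy conclusions, a content domain that can distinguish the examples.

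## 1 INTRODUCTION

A message, a paper, or a photograph usually belongs to several people. To train privately on such data, Ganesh et al. (2025) first select a subset in which every user has at most $k$ examples, and then run an example-private learner on it. If the attribution structure is public, privacy places no restriction on this selection. Given enough time, one may use the largest feasible subset.

Anonymous (2027) showed that this changes when participation is also private. The privacy of the pipeline is then governed by the selector's *recourse*, the number of selected examples that change when one user leaves. That work establishes two points on the tradeoff between retention and recourse. Every exact selector has linear recourse. A regularized selector retains one eighth of the optimum when $k\ge6\ln(2r)$, with recourse growing as $\sqrt N$.

These results leave the location of the transition open. The lower bound uses an odd cycle, which becomes easy once a small fraction of the examples may be dropped. The upper bound loses data in rounding, but a selector need not round a linear program. It could, for instance, sample from a Gibbs distribution on feasible subsets. So it was conceivable that stability costs an arbitrarily small fraction of the data. We show that it has a definite price, and that for large caps with $\ln r$ proportional to $k$ this price equals the loss of independent rounding.

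**Our contributions.** All lower bounds compare with the integral optimum and allow arbitrary randomized selectors.

1. **A sharp threshold.** For $r=\lfloor e^{\gamma k}\rfloor$ and large $k$, expected recourse and the privacy factor jump from $O(\sqrt N)$ to $N^{1-o(1)}$ at an explicit retention $\alpha^\star$. At $\gamma=1/6$, the boundary of the regime above, $\alpha^\star\approx0.528$. We also determine how the threshold moves when the cap is relaxed by a constant factor (Section 4.1).

2. **Linear bounds for every cap.** Retention above $O((\ln^3r/r)^{1/k})$ forces linear recourse. A learner that is $O(1/N)$-example-private then suffices to violate node privacy at a fixed budget $\varepsilon\le ck$ (Section 4.2).

3. **A route from feasibility to privacy loss.** We construct structures on which every large feasible selection encodes a short list of codewords. This list reveals information about the input, and it can be read with very low sensitivity to individual examples (Section 5).

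## 2 PRELIMINARIES

**Notation.** A *structure* $H=(V,E)$ is a multihypergraph with users $V$ and identified examples $E$. The class $\mathcal H_{N,r}$ contains all structures with at most $N$ examples and at most $r$ users per example. A set of examples is *$K$-feasible* if every user owns at most $K$ of them. We write $\mathrm{OPT}_k(H)$ for the largest size of a $k$-feasible set. Logarithms are natural unless a base is shown, $\mathsf I$ is mutual information, and $\mathrm{TV}$ is total variation distance.

**The two-phase pipeline.** Two datasets are *node-adjacent* if one results from the other by deleting a user together with that user's examples. A selector maps $H$ to a random set $S(H)\subseteq E$. A learner receives the multiset of selected contents, and only its output is released.

A learner is *$\varepsilon_0$-example-DP* if one insertion or deletion in any finite multiset changes each output probability by a factor of at most $e^{\varepsilon_0}$. The pipeline is *$(\varepsilon,\delta)$-node-DP* if its output laws $P,P'$ on node-adjacent datasets always satisfy $P(O)\le e^\varepsilon P'(O)+\delta$. We assume that the content domain has at least $N$ values.

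**Definition 1 (Retention and recourse).** *Let $K\ge k$. A* $(k,K,\alpha)$-selector *on $\mathcal H_{N,r}$ always returns a $K$-feasible set and satisfies $\mathbb E|S(H)|\ge\alpha\,\mathrm{OPT}_k(H)$ for every $H$. Its* expected recourse *is the maximum, over node-adjacent $H,H'$, of the minimum of $\mathbb E|S(H)\triangle S(H')|$ over couplings.*

The usual problem has $K=k$.

**Definition 2 (Privacy factor).** *A selector has* privacy factor $t$ with slack $\delta$ *if, for every $\varepsilon\in(0,1]$ and every $(\varepsilon/t)$-example-DP learner, the pipeline is $(\varepsilon,\delta)$-node-DP.*

This is the guarantee that a high-probability recourse bound provides (Anonymous, 2027, Theorem 8).

**Related work.** Our selector is that of Anonymous (2027) with a different sampling rate. Its retention analysis is the standard one for randomized rounding (Raghavan & Thompson, 1987; Bansal et al., 2012). For graphs, Aden-Ali et al. (2026) obtain node privacy at a fixed budget from random degree cutoffs, without a recourse bound, and leave hypergraphs open. Theorem 3 also applies to selectors of that kind.

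Bansal et al. (2012) give an integrality gap of order $r^{1/k}$. Computational hardness is known for packing with capacities (Chekuri & Khanna, 2004) and for cap one (Hazan et al., 2006; Lee et al., 2025; Hajiaghayi & Mittal, 2026). Neither kind of result constrains a selector with unlimited time. Our probes adapt the consistency gadgets of the cap-one reductions.

Fleming & Yoshida (2024) introduced PCP methods for sensitivity lower bounds, and Fleming et al. (2026) extended them to Label Cover with low soundness. The use of locally testable codes to obtain linear sensitivity bounds is due to Yoshida & Zhang (2026). Bounding mutual information through privacy follows McGregor et al. (2010). Our additions are the exact threshold and the decoding of feasible selections that yields it.

## 3 STABLE SELECTION BELOW THE THRESHOLD

Fix $\rho,\lambda\in(0,1]$. Let $y$ maximize $\sum_ey_e-\frac\lambda2\|y\|_2^2$ over $y\in[0,1]^E$ with load at most $k$ at each user. Sample each example independently with probability $\rho y_e$. Keep a sampled example if it is among the first $K$ sampled examples at each of its users, in a fixed order of identities.

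**Theorem 1 (Stable selection).** *For every $u>0$, this is a $(k,K,\alpha)$-selector with*
$$\alpha=\rho\,(1-\lambda/2)\bigl(1-r\,e^{\rho k(e^u-1)-uK}\bigr).$$
*With $t=2(1+r)\sqrt{2Nk/\lambda}$, it has expected recourse at most $t/2$ and privacy factor $t$ with slack zero.*

Independent sampling thus gives pure node privacy, with no failure probability. For $K=k$, the choices $\lambda=1$, $\rho=(2r)^{-1/k}/e$ and $u=\ln(1/\rho)$ give $\alpha\ge r^{-1/k}/22$. The proof is in Appendix A.

## 4 INSTABILITY ABOVE THE THRESHOLD

### 4.1 The sharp threshold

For $\kappa\ge1$, let
$$\Psi_\kappa(\rho)=\kappa\ln(\kappa/\rho)-\kappa+\rho=\max_{u\ge0}\{\kappa u-\rho(e^u-1)\},\qquad0<\rho\le\kappa .$$
This function decreases from infinity to zero. Let $\alpha^\star(\gamma,\kappa)$ be the solution of $\Psi_\kappa(\alpha)=\gamma$.

**Theorem 2 (Retention threshold).** *Fix $\gamma>0$, $\kappa\ge1$ and $\alpha\in(0,1)$. For every sufficiently large $k$, the following hold with $r=\lfloor e^{\gamma k}\rfloor$ and $K=\lfloor\kappa k\rfloor$.*

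*(i) If $\alpha<\alpha^\star(\gamma,\kappa)$, then for every $N$ some $(k,K,\alpha)$-selector on $\mathcal H_{N,r}$ has expected recourse and privacy factor $O(r\sqrt{Nk})$, with slack zero.*

*(ii) If $\alpha>\alpha^\star(\gamma,\kappa)$, then for every $c>0$ there are infinitely many $N$ such that every $(k,K,\alpha)$-selector on $\mathcal H_{N,r}$ has expected recourse at least $N^{1-c}$. For these $N$, any privacy factor with slack at most $N^{-c}$ is also at least $N^{1-c}$.*

Every selector has privacy factor $N$. Part (ii) therefore says that above the threshold the trivial guarantee is nearly the best one.

With an unrelaxed cap, $\alpha^\star=1-\sqrt{2\gamma}+O(\gamma)$ for small $\gamma$, and $\alpha^\star\sim e^{-1-\gamma}$ for large $\gamma$. Stable retention arbitrarily close to one is possible exactly when the cap is relaxed enough that $\kappa\ln\kappa-\kappa+1\ge\gamma$.

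### 4.2 Every cap and a fixed privacy budget

Theorem 2 needs a large cap, and its witness uses a budget $\varepsilon=N^{-o(1)}$. The next result removes both restrictions, at a higher retention level.

**Theorem 3 (Linear lower bound).** *There is an absolute constant $C$ with the following property. For $0<\rho<\alpha\le1$ there is $c=c(\alpha,\rho)>0$ such that, whenever $k\ge1$ and*
$$r\ge C\,k^4\ln^3(2/\rho)\,\rho^{-k},$$
*there are infinitely many $N$ for which every $(k,k,\alpha)$-selector on $\mathcal H_{N,r}$ satisfies both of the following.*

*(i) Its expected recourse is at least $cN$.*

*(ii) For every $\varepsilon\le ck$, there is an $(e^\varepsilon/(cN))$-example-DP learner for which the pipeline is not $(\varepsilon,c)$-node-DP.*

Taking $\rho=(8Ck^4\ln^3r/r)^{1/k}$, when this is below one, places the transition between $r^{-1/k}/22$ and $O((\ln^3r/r)^{1/k})$ for every cap.

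In the regime of Theorem 2 with $\kappa=1$, Theorem 3 applies to every $\alpha>e^{-\gamma}$ and every fixed budget, once $k$ is large. Since $\alpha^\star>e^{-1-\gamma}$, this determines the fixed-budget threshold within a factor of $e$.

The inputs witnessing (i) differ in at most one example. At $k=1$, random-order greedy retains a $1/r$ fraction with constant expected recourse under such changes (Censor-Hillel et al., 2016). Improving its retention by a factor of order $\ln^3r$ thus raises that recourse from constant to linear.

## 5 FROM FEASIBILITY TO PRIVACY LOSS

Both lower bounds use one construction. Examples are local views of a codeword. Users force large feasible selections to be partly consistent. The input then restricts which codewords are available.

### 5.1 Codes, windows, and encodings

We use the following theorem of Dinur et al. (2022) and Panteleev & Kalachev (2022). Here $\mathrm{dist}$ is relative Hamming distance.

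**Fact 4 (Locally testable codes).** *There are $c_0\in(0,1)$ and $q_0\in\mathbb N$ such that, for infinitely many $n$, some linear code $\mathcal C\subseteq\{0,1\}^n$ has dimension $d\ge c_0n$, relative distance at least $c_0$, and a nonadaptive $q_0$-query test. The test accepts all codewords and rejects each $x$ with probability at least $c_0\,\mathrm{dist}(x,\mathcal C)$.*

Order the coordinates so that each $z\in\{0,1\}^d$ is the prefix of exactly one codeword $w(z)$. Put $\theta=c_0/8$. A *window* $\tau$ is a tuple of $q$ coordinates together with some tests whose queries lie in the tuple. A pattern in $\{0,1\}^q$ is *valid* for $\tau$ if it passes those tests.

**Lemma 5 (Windows).** *For $\xi\in(0,1/2)$ there is a list of $m=\lceil3n/\xi^2\rceil$ windows of length $q=O(\ln(2/\xi))$ such that:*

- *(W1) If $\mathrm{dist}(x,\mathcal C)>\theta$, then $x|_\tau$ is valid for at most a $\xi$ fraction of the windows.*
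- *(W2) Every set of at least $\theta n$ coordinates is missed by at most a $\xi$ fraction of the windows.*

An *encoding* of the windows is a bipartite multigraph between $M$ *blocks* and a set of *sites*, with alphabets $\Sigma$ and $\Gamma$. We call its edges *links*, and each block has $D$ links. A link $f$ carries a window $\tau_f$, a projection $\pi_f:\Sigma\to\Gamma$, and a reading $\mathrm{rd}_f:\Sigma\to\{0,1\}^q$. Every window in the list appears on equally many links. Each $x\in\{0,1\}^n$ has *honest labels* $\sigma_a^x\in\Sigma$ and $s_b^x\in\Gamma$ such that
$$\pi_f(\sigma_a^x)=s_b^x,\qquad \mathrm{rd}_f(\sigma_a^x)=x|_{\tau_f}\qquad\text{for every link }f=(a,b).$$

Let $P_x=\{(a,\sigma_a^x):a\text{ a block}\}$. Our examples are the elements of $E=\bigcup_xP_x$. For $S\subseteq E$, let $\mathrm{agr}(S,x)$ be the fraction of links $f=(a,b)$ for which some $(a,\sigma)\in S$ has $\mathrm{rd}_f(\sigma)=x|_{\tau_f}$.

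### 5.2 Users from random probes

A *probe* is drawn as follows. Let $b$ be the site of a uniformly random link. Independently for each $s\in\Gamma$, choose a uniformly random link $f_s=(a_s,b)$ at $b$. Set
$$T=\bigcup_{s\in\Gamma}\{(a_s,\sigma)\in E:\pi_{f_s}(\sigma)=s\}.$$
This union is disjoint, because an honest label has the same projection along parallel links. By construction,
$$|T|\le B:=|\Gamma||\Sigma|,\qquad \Pr[e\in T]=1/M\ \ (e\in E),\qquad |T\cap P_x|=1 .$$

A user will own the union of $k$ probes. An honest selection then puts load at most $k$ on that user. A selection spread over many symbols has approximately Poisson load, and so occasionally exceeds the cap.

**Lemma 6 (Sampling users).** *Let $\mathcal F$ be a family of at most $e^{\chi M}$ subsets of $E$. Suppose that independent probes satisfy*
$$\Pr\Bigl[\textstyle\sum_{i=1}^k|S\cap T_i|>K\Bigr]\ge p\qquad(S\in\mathcal F).$$
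*Let $r_0\ge\max\{100k\chi/p,\ \log_2(32kB/p)\}$ be an integer, and let $M\ge\max\{1/\chi,\ 32k^2B/p\}$. Then there is a structure on $E$, with at most $r_0$ users per example, in which every $P_x$ is $k$-feasible and no member of $\mathcal F$ is $K$-feasible.*

### 5.3 Decodable selections leak

Call a structure $G$ on $E$ *$(\rho,L,\beta)$-decodable* if each example has a user who owns no other example, and:

- (D1) Every $P_x$ is $k$-feasible.
- (D2) Every $K$-feasible set has at most $LM$ examples.
- (D3) Every $K$-feasible $S$ with $|S|\ge\rho M$ has $\mathrm{agr}(S,x)\ge2\beta$ for some $x$.

**Proposition 7 (Leakage).** *Let $0<\rho<\alpha\le1$, $L\ge1$ and $\beta\in(0,1]$, and use windows with $\xi=\beta^2/(3L)$. Let $G\in\mathcal H_{N,r}$ be $(\rho,L,\beta)$-decodable, where $N=|E|$. Put*
$$J=\lceil2L/\beta\rceil,\qquad\iota=\frac{\alpha-\rho}{8LJ},\qquad\omega=\frac{\iota d}{2qDN}.$$
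*Every $(k,K,\alpha)$-selector on $\mathcal H_{N,r}$ satisfies the following.*

*(a) Its expected recourse is at least $\beta M\omega$.*

*(b) If $\varepsilon\le1$ and every $4/(\beta M)$-example-DP learner gives an $(\varepsilon,\delta)$-node-DP pipeline, then $3\varepsilon+2\delta\ge\omega$.*

*(c) Any privacy factor with slack at most $\omega/4$ is at least $\beta M\omega/24$.*

It remains to prove (D3) with $\beta$ independent of the window length. For Theorem 3, feasibility forces agreement with a coordinatewise majority. Close to $\alpha^\star$ this argument fails, since mixtures of several honest selections can be feasible. There we show that feasibility forces a Chernoff inequality for the probe load. That inequality yields short lists of symbols at the sites, which we decode with a code of Moshkovitz & Raz (2010).

## 6 CONCLUSION

For large caps with $\ln r$ proportional to $k$, independent rounding attains the best retention compatible with recourse $N^{1-\Omega(1)}$. For every cap, it is within a factor $O((\ln r)^{3/k})$ of the best retention compatible with sublinear recourse.

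Two questions remain open. We do not prove that the sharp constant persists at one fixed privacy budget, where a factor of $e$ separates our bounds. Our lower bounds also do not cover small attribution sizes such as $r=3$.

## GUIDE TO THE APPENDIX

Appendix A proves the upper bounds. Appendices B and C prove the tools of Section 5. Appendices D and E prove Theorem 3 and Theorem 2(ii). Apart from standard inequalities, the only imported results are Facts 4 and 8.

## A STABLE SELECTION

*Proof of Theorem 1.* The fractional and truncation estimates are from Anonymous (2027). We include their short proofs.

**Retention.** Write $\Phi$ for the regularized objective. Comparison with an optimal integral solution gives $\sum_ey_e\ge\Phi(y)\ge(1-\lambda/2)\mathrm{OPT}_k$.

A sampled example is dropped only if one of its users has at least $K$ other sampled examples. That count is a sum of independent indicators with mean at most $\rho k$. It therefore reaches $K$ with probability at most $e^{\rho k(e^u-1)-uK}$. A union bound over at most $r$ users gives the stated retention.

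**Recourse.** Let $y'$ be the optimizer after a user deletion, extended by zeros. It is feasible for the original program. The deleted examples had total weight at most $k$, so $\Phi(y')\ge\Phi(y)-k$. Strong concavity gives $\frac\lambda2\|y-y'\|_2^2\le k$, and hence
$$\|y-y'\|_1\le\sqrt{2Nk/\lambda}.$$
Both runs apply the same truncation map $F$ to their samples. Inserting one example displaces at most one example at each of its users, so it changes $F$ in at most $1+r$ places. Coupling the samples coordinatewise gives expected recourse at most $t/2$.

**Privacy.** Fix an $(\varepsilon/t)$-example-DP learner and an output event. Let $g(R)$ be the probability of the event when the learner receives $F(R)$. One insertion into $R$ changes $g$ by a factor of at most $e^a$, where $a=(1+r)\varepsilon/t\le1$. We may assume that $g$ is positive, since otherwise it vanishes identically.

Let $\bar g$ be the expectation of $g$ as a function of the sampling probabilities. Let $\bar g_0,\bar g_1$ be its values when one of these probabilities is set to zero or one. The corresponding partial derivative has magnitude
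$$|\bar g_1-\bar g_0|\le(e^a-1)\min\{\bar g_0,\bar g_1\}\le2a\,\bar g .$$
Integrating from $\rho y$ to $\rho y'$ shows that $\ln\bar g$ changes by at most $2a\sqrt{2Nk/\lambda}=\varepsilon$. □

*Proof of Theorem 2(i).* Choose $\alpha<\rho<\min\{1,\alpha^\star\}$ and $u=\ln(\kappa/\rho)$. Then
$$re^{\rho k(e^u-1)-uK}\le e^{u-k(\Psi_\kappa(\rho)-\gamma)},$$
which tends to zero as $k$ grows. Apply Theorem 1 with a constant $\lambda$ such that $\rho(1-\lambda/2)>\alpha$. □

## B WINDOWS AND USERS

*Proof of Lemma 5.* Let $\ell=\lceil\ln(2/\xi)/(c_0\theta)\rceil$ and $q=\ell(q_0+1)$. Form each window independently from $\ell$ random tests and $\ell$ uniform coordinates.

A fixed $x$ as in (W1) is valid on a window with probability at most $(1-c_0\theta)^\ell\le\xi/2$. A fixed set as in (W2) is missed with probability at most $(1-\theta)^\ell\le\xi/2$. By Hoeffding's inequality, each of these at most $2^{n+1}$ requirements fails with probability at most $e^{-m\xi^2/2}\le e^{-3n/2}$. The total is below one. □

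*Proof of Lemma 6.* Draw $U=\lceil16\chi M/p\rceil\le17\chi M/p$ independent candidates, each the union of $k$ independent probes. Call a candidate *spoiled* if two of its probes intersect, or if one of its examples belongs to at least $r_0$ other candidates.

The first event has probability at most $k^2B/M\le p/32$. Conditional on the candidate's own probes, the second has probability at most
$$kB\binom U{r_0}\Bigl(\frac kM\Bigr)^{r_0}\le kB\Bigl(\frac{17e}{100}\Bigr)^{r_0}\le kB\,2^{-r_0}\le\frac p{32}.$$
By Markov's inequality, with probability at least $3/4$ at most $pU/4$ candidates are spoiled.

For $S\in\mathcal F$, at least $pU/2$ candidates have $\sum_i|S\cap T_i|>K$, except with probability $e^{-pU/8}\le e^{-2\chi M}$. A union bound over $\mathcal F$ costs at most $e^{-\chi M}\le1/e$. Some outcome therefore has both properties.

Take its unspoiled candidates as users. Each example has at most $r_0$ of them, and each $P_x$ has load $k$ at every one. Each $S\in\mathcal F$ overloads at least one, because the probes of an unspoiled candidate are disjoint. □

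## C PROOF OF PROPOSITION 7

### C.1 The inputs

For $F\subseteq E$, let $G[F]$ have all the users of $G$ and the examples $F$. The structures $G[F]$ and $G[F\setminus\{e\}]$ have a common node neighbor, obtained by deleting the user who owns only $e$.

For $z\in\{0,1\}^d$, let $E_z$ contain those examples $(a,\sigma)$ whose reading on every link at $a$ is valid and agrees with $z$ at all positions in $[d]$. Then $P_{w(z)}\subseteq E_z$, so $\mathrm{OPT}_k(G[E_z])\ge M$ by (D1). Together with (D2), the retention guarantee gives
$$\Pr\bigl[|S(G[E_z])|\ge\rho M\bigr]\ge(\alpha-\rho)/L.\tag{1}$$

### C.2 A decoder of low sensitivity

For a $K$-feasible $S$ and a codeword $w$, define
$$A_w(S)=\max_{\mathrm{dist}(x,w)\le\theta}\mathrm{agr}(S,x),\qquad\phi_w(S)=\min\{1,(A_w(S)-\beta)_+/\beta\}.$$

Fewer than $J$ codewords have $\phi_w(S)>0$. To see this, suppose that $J$ of them do, with maximizers $x_1,\dots,x_J$. These have pairwise distance at least $c_0-2\theta\ge\theta$. By (W2), any two coincide on at most a $\xi$ fraction of the links. At a link, the number of selected examples in its block is at least the number of $x_i$ that are read there, minus the number of coinciding pairs. Averaging over links and using $J\le3L/\beta$ gives
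$$|S|/M>J\beta-J^2\xi/2\ge J\beta/2\ge L,$$
which contradicts (D2).

Let the decoder $\mathcal W(S)$ output $w$ with probability $\phi_w(S)/J$, and $\bot$ otherwise. Inserting one example raises each $\phi_w$ by at most $1/(\beta M)$. If the larger set is feasible, fewer than $J$ of these values change. Feasibility is closed under subsets, so passing through $S\cap S'$ gives
$$\mathrm{TV}(\mathcal W(S),\mathcal W(S'))\le\frac{|S\triangle S'|}{\beta M}\qquad\text{for all $K$-feasible }S,S'.\tag{2}$$

Write $Q_H$ for the law of $\mathcal W(S(H))$, and $Q_z$ for $Q_{G[E_z]}$.

### C.3 The decoder learns about the input

Let $S\subseteq E_z$ be $K$-feasible. If $|S|\ge\rho M$, then (D3) gives an $x$ with agreement at least $2\beta>\xi$. All readings of examples in $E_z$ are valid, so (W1) puts $x$ within distance $\theta$ of a codeword $w$. Thus $\phi_w(S)=1$, and the decoder returns a codeword with probability at least $1/J$.

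Conversely, suppose $\phi_w(S)>0$, with maximizer $x$. More than a $\xi$ fraction of the windows miss $\{i\le d:x_i\ne z_i\}$, so this set has fewer than $\theta n$ elements by (W2). Hence the prefix of $w$ differs from $z$ in at most $2\theta n\le d/4$ positions.

Now let $Z$ be uniform on $\{0,1\}^d$, and draw $W$ from $Q_Z$. Given $W=w\ne\bot$, the vector $Z$ lies in a Hamming ball of radius $d/4$. Such a ball has at most $2^de^{-d/8}$ points. By (1),
$$\mathsf I(Z;W)\ge\frac d8\Pr[W\ne\bot]\ge\iota d.$$
The coordinates of $Z$ are independent. For every partition of $[d]$ into groups $Y$, the chain rule therefore gives
$$\sum_Y\mathsf I(Z_Y;W\mid Z_{[d]\setminus Y})\ge\iota d.\tag{3}$$

### C.4 Recourse

For any two laws $Q,Q'$,
$$\mathrm{KL}\Bigl(Q\,\Big\|\,\frac{Q+Q'}2\Bigr)\le\sum\frac{(Q-Q')^2}{2(Q+Q')}\le\mathrm{TV}(Q,Q').$$
Apply (3) with singleton groups. Writing $z^i$ for $z$ with bit $i$ flipped, we find a $z$ with $\sum_i\mathrm{TV}(Q_z,Q_{z^i})\ge\iota d$.

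Membership of an example in $E_z$ depends on at most $qD$ bits, so $\sum_i|E_z\triangle E_{z^i}|\le qDN$. Each example change takes two node-adjacency steps within $\mathcal H_{N,r}$. By the triangle inequality, some node-adjacent $H,H'$, differing in at most one example, satisfy
$$\mathrm{TV}(Q_H,Q_{H'})\ge\omega.\tag{4}$$
Combining (4) with (2) proves (a).

### C.5 Privacy

Give the examples of $E$ distinct contents. Fix a set $O$ of decoder outputs. For an arbitrary $R\subseteq E$, put
$$\varphi(R)=\min\Bigl\{1,\ \min_{S\ K\text{-feasible}}\Bigl(\Pr[\mathcal W(S)\in O]+\frac{|R\triangle S|}{\beta M}\Bigr)\Bigr\}.$$
This function is $1/(\beta M)$-Lipschitz. By (2), it equals $\Pr[\mathcal W(R)\in O]$ when $R$ is feasible.

For $\zeta\in(0,1/4]$, consider the following learner. It forms the set $R$ of examples whose contents occur in its input. It then outputs a bit with mean $\zeta+(1-2\zeta)\varphi(R)$. Both outputs always have probability at least $\zeta$, so the learner is $1/(\zeta\beta M)$-example-DP on all multisets.

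Suppose that every such learner gives an $(\varepsilon,\delta)$-node-DP pipeline. Rearranging the privacy inequality shows that, for every $O$ and all node-adjacent substructures $H,H'$ of $G$,
$$Q_H(O)\le e^\varepsilon Q_{H'}(O)+2\bigl((e^\varepsilon-1)\zeta+\delta\bigr).\tag{5}$$
For $\zeta=1/4$ and $\varepsilon\le1$, this gives $\mathrm{TV}(Q_H,Q_{H'})\le3\varepsilon+2\delta$. With (4), this proves (b).

For (c), let $t$ be a privacy factor with slack at most $\omega/4$, and set $\varepsilon=4t/(\beta M)$. If $\varepsilon\le1$, then (b) gives $\varepsilon\ge\omega/6$. If $\varepsilon>1$, the same bound holds because $\omega\le1$. □

## D PROOF OF THEOREM 3

Set $K=k$, $L=4$, $\beta=\rho/4$ and $\xi=\beta^2/12$. Then $q=O(\ln(2/\rho))$.

We use the direct encoding. Blocks are the windows, sites are the coordinates, and each position of a window is a link. The alphabets are $\Sigma=\{0,1\}^q$ and $\Gamma=\{0,1\}$. A link carries its block's window, reads the whole label, and projects onto its own position. Thus $M=m$, $D=q$, and $M\le N\le2^qM$. In particular $N=\Theta(n)$, with constants depending only on $\rho$. Throughout, $n$ is a sufficiently large length from Fact 4.

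### D.1 A decodable structure

Let $m_0=\lceil\rho M\rceil$. Let $\mathcal F$ contain the sets $S$ of exactly $m_0$ examples, at most $k$ per block, such that $|S\cap P_x|<m_0/2$ for all $x$. Then $|\mathcal F|\le e^{\chi M}$ with $\chi=2\rho\ln(e2^q/\rho)$.

Fix $S\in\mathcal F$. Write $X=|S\cap T|=n_0+n_1$, where $n_s\le k$ counts the part of the probe with symbol $s$. Put $\mu_{b,s}=\mathbb E[n_s\mid b]$, and let $x_b$ be a symbol with the larger mean.

More than $m_0/2$ examples of $S$ disagree with $x$ in some position. Hence $\mathbb E_b\min_s\mu_{b,s}\ge\rho/(2q)$. The counts $n_0,n_1$ are independent given $b$, and $n_0n_1\le k(X-1)_+$. Therefore
$$\mathbb E(X-1)_+\ge\frac1k\,\mathbb E_b[\mu_{b,0}\mu_{b,1}]\ge\frac{\rho^2}{4kq^2}.$$

A nonnegative convex function $g$ satisfies $g(j)\ge(1-j)g(0)+jg(1)$ at every integer $j\ge0$. Since $\mathbb EX=m_0/M\in[\rho,1]$, it follows that $\mathbb Eg(X)\ge\rho g(1)$. Applying this successively to $k-1$ of $k$ independent copies gives
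$$\mathbb E(X_1+\dots+X_k-k)_+\ge\rho^{k-1}\,\mathbb E(X-1)_+ .$$
The sum never exceeds $2k^2$. It therefore exceeds $k$ with probability at least $p=\rho^{k+1}/(8k^3q^2)$.

Lemma 6 now applies with $r_0=O(k^4\ln^3(2/\rho)\rho^{-k})$. Add one user for each block, owning that block's examples, and one user for each example. Property (D1) still holds.

Every feasible set of size $m_0$ lies outside $\mathcal F$ and has at most $k$ examples per block. It must therefore have at least half of its examples in some $P_x$. This proves (D3).

For (D2), suppose that a feasible set has more than $4M$ examples. By Hoeffding's inequality, a random $m_0$-subset has half of its examples in a given $P_x$ with probability at most $e^{-m_0/8}\le e^{-n}$. A union bound over $x$ produces a feasible member of $\mathcal F$, a contradiction.

Proposition 7 applies with $\omega$ bounded below in terms of $\alpha$ and $\rho$. This proves (i).

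### D.2 A fixed privacy budget

Choose $c_1=c_1(\alpha,\rho)>0$ such that $c_1qM\le\iota d/4$ for all our lengths $n$. Set $h=\lfloor c_1k\rfloor$.

If $\iota h<12$, then $k$ is bounded in terms of $\alpha$ and $\rho$. In that case (ii) follows from Proposition 7(b) by taking $c$ small. Assume from now on that $\iota h\ge12$.

Partition $[d]$ into groups of size $h$ and at most one smaller group. Call a group *good* if it has size $h$ and meets at most $k$ windows. For each good group $Y$, add a user $v_Y$ who owns all examples in those windows. This adds at most $q$ users per example and preserves (D1)–(D3). The total $r_0+q+2$ is at most $r$ when $C$ is large enough.

The remaining groups contain at most $hqM/k+h\le\iota d/2$ coordinates, so they contribute at most $\iota d/2$ to (3). There are at most $d/h$ good groups. Hence some good $Y$ and some fixing of the coordinates outside $Y$ satisfy
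$$\mathsf I(Z_Y;W)\ge\iota h/2.\tag{6}$$

Under this fixing, deleting $v_Y$ from $G[E_z]$ gives the same structure for all $2^h$ values of $z_Y$. Let $Q_*$ be its decoder law, and let $\bar Q$ be the average of the laws $Q_z$.

Take $\zeta=e^{-\varepsilon}\iota/100$. Suppose that every $1/(\zeta\beta M)$-example-DP learner gives an $(\varepsilon,\iota/100)$-node-DP pipeline. By (5),
$$Q_z(O)\le e^\varepsilon Q_*(O)+\iota/25\qquad\text{for every }O.$$
The set on which $Q_z>2e^\varepsilon Q_*$ thus has $Q_z$-probability at most $2\iota/25$. The ratio of $Q_z$ to $(Q_*+\bar Q)/2$ is at most $4e^\varepsilon$ outside this set, and at most $2^{h+1}$ everywhere. Consequently,
$$\mathsf I(Z_Y;W)\le\max_z\mathrm{KL}\Bigl(Q_z\,\Big\|\,\frac{Q_*+\bar Q}2\Bigr)\le\varepsilon+\ln4+\frac{3\iota h}{25}.$$

With (6) and $\iota h\ge12$, this forces $\varepsilon\ge\iota h/4\ge\iota c_1k/8$. Finally, $1/(\zeta\beta M)\le100\cdot2^qe^\varepsilon/(\iota\beta N)$. A sufficiently small $c(\alpha,\rho)$ therefore gives (ii). □

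## E PROOF OF THEOREM 2(ii)

### E.1 Two tools

Given labels $\sigma_a$ and $s_b$, a link $f=(a,b)$ is *satisfied* if $\pi_f(\sigma_a)=s_b$. It *reads $x$* if $\mathrm{rd}_f(\sigma_a)=x|_{\tau_f}$. The following is the construction of bipartite locally decode/reject codes by Moshkovitz & Raz (2010), specialized to constant parameters.

**Fact 8 (List-decodable encodings).** *For every $\nu\in(0,1)$ there is an integer $\Lambda(\nu)\ge1$ with the following property. For every fixed $q$ and all large $n$, any list of $m$ tuples in $[n]^q$ has an encoding with $(m+n)n^{o(1)}$ links, whose degrees and alphabet sizes are bounded in terms of $q$ and $\nu$. For every labeling of its sites, there is a list of at most $\Lambda(\nu)$ strings in $\{0,1\}^n$ such that, under every labeling of the blocks, at most a $\nu$ fraction of the links are satisfied but read no string in the list.*

The list size does not depend on $q$. Our convention that blocks have equal degree costs nothing. If their degrees are at most $D_0$, replace block $a$ by $\deg a$ copies, each with $D_0!/\deg a$ copies of every link at $a$. Each link is then copied $D_0!$ times. The list property follows by averaging over a choice of one copy per block.

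We also need Cramér's lower bound, uniformly over distributions.

**Lemma 9 (Converse to the Chernoff bound).** *Fix $B$, $0<\kappa<\kappa'$ and $0<\gamma'<\gamma''$. The following holds for all large $k$. If $X\in[0,B]$ satisfies $\ln\mathbb Ee^{uX}>\kappa'u-\gamma'$ for every $u\ge0$, then independent copies satisfy $\Pr[X_1+\dots+X_k>\kappa k]\ge e^{-\gamma''k}$.*

*Proof.* Let $\psi(u)=\ln\mathbb Ee^{uX}$ and $\kappa_1=(\kappa+\kappa')/2$. The function $\psi(u)-\kappa_1u$ vanishes at zero and exceeds $(\kappa'-\kappa_1)u-\gamma'$. It therefore has a minimizer on $[0,\infty)$ with $u\le\gamma'/(\kappa'-\kappa_1)$. At this point $\psi'(u)\ge\kappa_1$, with equality if $u>0$. Hence
$$u\psi'(u)-\psi(u)=u\kappa_1-\psi(u)\le\gamma'.$$

Tilt the law of $X$ by $e^{uX-\psi(u)}$. By Chebyshev's inequality, the tilted sum is within $B\sqrt k$ of $k\psi'(u)$ with probability at least $3/4$. For large $k$, it exceeds $\kappa k$ on this event. On the same event, the likelihood ratio of the original law to the tilted law is at least $e^{-\gamma'k-uB\sqrt k}$. The bound on $u$ makes the conclusion uniform in $X$. □

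### E.2 Parameters

Choose $\alpha^\star<\rho_1<\rho<\alpha$. Since $\Psi_\kappa(\rho_1)<\gamma$, there are $\kappa'>\kappa$ and $\gamma'<\gamma''<\gamma$ with $\Psi_{\kappa'}(\rho_1)<\gamma'$. We claim that some $\eta\in(0,1)$ satisfies
$$\frac{\rho_1}\eta\ln\bigl(1+\eta(e^u-1)\bigr)>\kappa'u-\gamma'\qquad\text{for all }u\ge0.\tag{7}$$

As $\eta\to0$, the left side tends to $\rho_1(e^u-1)$ uniformly on bounded intervals. This limit exceeds the right side by at least $\gamma'-\Psi_{\kappa'}(\rho_1)$. Choose $u_1$ with $\rho_1(e^{u_1}-1)>\kappa'u_1$. For small $\eta$, (7) holds on $[0,u_1]$, and its left side exceeds $\kappa'u_1$ at $u_1$. That side is convex and vanishes at zero, so it exceeds $\kappa'u$ for all $u\ge u_1$. This proves the claim.

Now set
$$L=\kappa',\qquad g=\frac{\rho-\rho_1}4,\qquad u_0=\frac{\gamma'}{\kappa'},\qquad R=\frac{2e^{\gamma'}}{gu_0^2},\qquad\nu=\frac{g^2\eta^2}{2LR^3},\qquad\beta=\frac\nu{2\Lambda(\nu)} .$$
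None of these depends on the window length. Take the windows of Lemma 5 with $\xi=\beta^2/(3L)$, and their encoding from Fact 8. Then $q$, $D$, $|\Sigma|$ and $|\Gamma|$ are bounded independently of $k$ and $n$. Also $M\to\infty$ and $N=|E|\le n^{1+o(1)}$.

### E.3 Feasibility forces a Chernoff inequality

For $S\subseteq E$, let $X=|S\cap T|$. Let $\mathcal F$ contain the sets for which no $u\ge0$ satisfies
$$\ln\mathbb Ee^{uX}\le\kappa'u-\gamma'.\tag{8}$$
By Lemma 9, we may apply Lemma 6 with $p=e^{-\gamma''k}$ and $\chi=|\Sigma|$, taking first $k$ and then $n$ large. Add one user for each example. Every example now has $O(ke^{\gamma''k})$ users, which is at most $r$ for large $k$.

Property (D1) holds, and every $K$-feasible set satisfies (8) for some $u$. The left side of (8) is nonnegative, so $u\ge u_0$. Jensen's inequality gives $|S|/M=\mathbb EX\le L$, which is (D2). It also gives $\mathbb Ee^{u_0X}\le(\mathbb Ee^{uX})^{u_0/u}\le e^{\gamma'}$, and hence
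$$\mathbb EX^2\le2e^{\gamma'}/u_0^2=gR.\tag{9}$$

### E.4 From the inequality to a global string

Fix a $K$-feasible $S$ with $|S|\ge\rho M$. For a link $f=(a,b)$, let $n_{f,s}$ count the examples $(a,\sigma)\in S$ with $\pi_f(\sigma)=s$. Let $\mu_{b,s}$ be the average of $n_{f,s}$ over the links at $b$, and put $\mu_b=\sum_s\mu_{b,s}=\mathbb E[X\mid b]$.

An *incidence* is a selected example together with a link at its block. Give each incidence weight $1/(DM)$, so that the total weight is $|S|/M$. An incidence with link $f$, site $b$ and projected symbol $s$ is *light* if $\mu_{b,s}\le\eta$.

**Light incidences.** Let $\mu$ be their total weight. Conditional independence and the inequality $e^{uj}\ge1+j(e^u-1)$ for integers $j\ge0$ give
$$\mathbb E[e^{uX}\mid b]\ge\prod_s\bigl(1+\mu_{b,s}(e^u-1)\bigr).$$
Keep only the factors with $\mu_{b,s}\le\eta$. Concavity of the logarithm, applied to each factor and then to the average over $b$, gives
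$$\ln\mathbb Ee^{uX}\ge\frac\mu\eta\ln\bigl(1+\eta(e^u-1)\bigr).$$
By (7) and (8), $\mu<\rho_1$. The other incidences therefore have weight at least $4g$.

**Short lists at sites.** By (9), both $\mathbb E_b\mu_b^2$ and $\mathbb E_f\sum_sn_{f,s}^2$ are at most $gR$. So the incidences with $\mu_b>R$ have weight at most $g$, as do those with $n_{f,s}>R$. Call an incidence *good* if
$$\mu_{b,s}>\eta,\qquad\mu_b\le R,\qquad n_{f,s}\le R.$$
Good incidences have weight at least $2g$. They use at most $R/\eta$ symbols at each site, and each link carries at most $R^2/\eta$ of them.

**Short lists at blocks.** Call a selected example *popular* if it has at least $gD/L$ good incidences. By (D2), the other selected examples account for good weight at most $g$. Popular examples thus account for good weight at least $g$. A block has at most $DR^2/\eta$ good incidences, and hence at most $LR^2/(g\eta)$ popular examples.

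**Decoding.** Independently label each block by a uniformly random popular example, and each site by a uniformly random symbol used by its good incidences. Use arbitrary labels where these lists are empty.

Distinct incidences on one link involve distinct block labels, so they correspond to disjoint events. The expected fraction of links that are satisfied and whose block label comes from $S$ is therefore at least
$$g\cdot\frac{g\eta}{LR^2}\cdot\frac\eta R=2\nu .$$
Fix labels attaining this value. By Fact 8, at least a $\nu$ fraction of all links have a block label from $S$ and read one of at most $\Lambda(\nu)$ strings. One such string $x$ has $\mathrm{agr}(S,x)\ge\nu/\Lambda(\nu)=2\beta$. This proves (D3).

### E.5 Completing the proof

Proposition 7 now applies. Since $d\ge c_0n$ and $N\le|\Sigma|M$,
$$\omega=\Omega(n/N)\ge N^{-o(1)},\qquad\beta M\omega\ge\frac{\beta\iota c_0n}{2qD|\Sigma|}\ge N^{1-o(1)}$$
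along the code lengths of Fact 4. For every $c>0$ and all sufficiently large such lengths, $N^{-c}\le\omega/4$ and $\beta M\omega/24\ge N^{1-c}$. Parts (a) and (c) of Proposition 7 give the two conclusions. □
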